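\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dts}{D^{\mathrm{ts}}}
\newcommand{\Adet}{\mathcal A_{\mathrm{det}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{A Short Proof of the Stochastic Advantage of Summaries\\ in Simulation-Based Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
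Simulation-based inference commonly replaces the data by a summary before forming a posterior. \citet{bansal2026} proved that, when the sampling laws have a common support, randomizing the summary strictly reduces posterior error at every positive information budget below the lossless one. The comparison is with all deterministic summaries and all their time-sharing mixtures, on standard Borel spaces. We give a short proof of this theorem at full strength. We keep their way of adding noise to a quantizer and replace its analysis by two elementary lemmas. The resulting bound is affine in the rate and distortion of a single quantizer, so a supporting line of the optimal frontier carries it to all mixtures and their limits. The proof needs no Jensen--Shannon asymptotics, no modulus of uniform integrability, and no analysis of a nearly optimal mixture.
\end{abstract}

\section{Introduction}
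\label{sec:intro}
In simulation-based inference, the data $Y$ usually reach the posterior estimator for a parameter $\theta$ through a summary $S$ \citep{cranmer2020}. A summary has a rate, the mutual information $I(Y;S)$. It also has a distortion, the expected KL divergence between the posteriors given $Y$ and given $S$. Trading one against the other is the information bottleneck problem \citep{tishby2000}. The main theorem of \citet{bansal2026} says that, under a common-support condition, deterministic quantizers cannot approach the optimal tradeoff at any interior rate. This remains true if the quantizer is chosen at random and the choice is announced to the decoder.

Their mechanism is simple. With a small probability $t$, the label of a quantizer is secretly replaced by an independent copy. This saves rate of order $t\log(1/t)$ and adds distortion of smaller order. The length of their proof comes from uniformity. The best deterministic tradeoff is not assumed to be attained, so the improvement must stay bounded away from zero along a minimizing sequence of mixtures. A shorter proof has to answer two questions:
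\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item How can an estimate for one quantizer be made to cover all mixtures and their limits?
\item How can the added distortion be bounded for all quantizers at once?
\end{enumerate}

For the first question, the answer is to make the estimate affine. The saving is controlled by the probability that two independent labels differ. By comparing the quantizer with one fixed finite quantizer, we bound this probability below by an affine function of the distortion (Lemma~\ref{lem:affine}). An affine inequality survives averaging and limits, so only single quantizers ever need to be perturbed.

For the second question, the answer is to look at one event. The noise is costly only where the likelihood ratio between parameter and label is at most a small number $\delta$. For every quantizer, that event has probability at most $\delta$ under the joint law. Absolute continuity then makes it rare under the product law as well (Lemma~\ref{lem:noise}).

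Section~\ref{sec:setup} defines the two frontiers. Section~\ref{sec:main} states the theorem and compares the two proofs. The complete proof is in Appendices~\ref{app:foundations} and~\ref{app:proof}, and it assumes no result of \citet{bansal2026}. Appendix~\ref{app:related} discusses earlier work and the origin of each idea.

\section{Posterior distortion under an information budget}
\label{sec:setup}
All spaces are standard Borel and all logarithms are natural. The parameter $\theta$ has prior $\pi$, the observation $Y$ has sampling laws $P_{Y\mid\theta}$ and marginal law $P_Y$, and we assume throughout that
\[
 0<I:=I(\theta;Y)<\infty .
\]
A \emph{summary} $S$ is drawn from $Y$ by a Markov kernel. Its \emph{rate} is $I(Y;S)$ and its \emph{distortion} is $\Delta(S):=\E\,\KL(P_{\theta\mid Y}\Vert P_{\theta\mid S})$. A \emph{quantizer} is a summary $T=g(Y)$ with $g:\mathcal Y\to\mathbb N$ measurable and $H(T)<\infty$, so its rate is $H(T)$. We call it \emph{finite} if it has finitely many labels. After changing $g$ on a $P_Y$-null set, every label has positive probability.

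\begin{definition}[Frontiers]
Let $\Adet$ be the set of pairs $(H(T),\Delta(T))$ as $T$ ranges over quantizers. For $R\ge0$, the optimal frontier and the time-sharing frontier are
\[
 D^\star(R):=\inf\{\Delta(S):I(Y;S)\le R\},\qquad
 \Dts(R):=\inf\{d:(r,d)\in\conv(\Adet),\ r\le R\}.
\]
Put $R_0:=\inf\{R\ge0:\Dts(R)=0\}$, with $\inf\varnothing=\infty$.
\end{definition}

Besides the chain rule and data processing, we use three textbook facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=1pt]
\item For any random variables $X$ and $Z$, we have $I(X;Z)=\sup_a I(X;a(Z))$, where $a$ ranges over measurable maps with finite range \citep{dobrushin1959}. The usual statement quantizes both variables \citep[Section~8.5]{cover2006}, and this form follows by data processing.
\item If $Q\ll P$ are probability measures and $\eta>0$, there is $\delta\in(0,1)$ such that $P(B)\le\delta$ implies $Q(B)\le\eta$ \citep[Theorem~6.11]{rudin1987}.
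\item A finite convex function on $[0,\infty)$ is continuous, and has a supporting line, at every positive point.
\end{enumerate}
The next lemma collects standard properties of these objects. Appendix~\ref{app:foundations} proves it.

\begin{lemma}[Distortion, time-sharing, and frontier shape]
\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item Every summary satisfies $\Delta(S)=I(\theta;Y\mid S)=I-I(\theta;S)$. Finite quantizers achieve arbitrarily small distortion.
\item Let $S_1,\dots,S_k$ be summaries, and let $J$ be independent of everything else, with $\PP(J=j)=w_j$. Then $(J,S_J)$ has rate $\sum_jw_jI(Y;S_j)$ and distortion $\sum_jw_j\Delta(S_j)$.
\item Both frontiers are convex and nonincreasing, and tend to $0$ as $R\to\infty$. Moreover,
\[
 \max\{I-R,0\}\le D^\star(R)\le\Dts(R)\le I .
\]
\end{enumerate}
\end{lemma}

\section{Why are stochastic summaries strictly better?}
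\label{sec:main}

\subsection{The separation theorem}
The only further hypothesis is that the sampling laws agree on which events are impossible.

\begin{assumption}[Common support]
\label{ass:support}
There is a measurable set $\Theta_0$ of prior probability one such that the laws $P_{Y\mid\theta=\vartheta}$, $\vartheta\in\Theta_0$, all have the same null sets.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~4.3]{bansal2026}}]
\label{thm:main}
Suppose that $0<I<\infty$ and that Assumption~\ref{ass:support} holds. If $0<R<R_0$, then
\[
 D^\star(R)<\Dts(R),
\]
and there is a stochastic summary $S$ with finitely many values such that $I(Y;S)=R$ and $\Delta(S)<\Dts(R)$. At the endpoints, $D^\star(0)=\Dts(0)=I$, and $D^\star(R)=\Dts(R)=0$ whenever $R_0\le R<\infty$.
\end{theorem}

The hypotheses and conclusions are those of the original. In particular, $R_0$ may be infinite, quantizers may have infinitely many labels, and neither infimum is assumed to be attained.

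\begin{proof}[Proof sketch]
Let $\kappa(T)$ be the probability that two independent copies of a quantizer $T$ differ. Fix a finite quantizer $U$ with small distortion $\varepsilon$, and let $m$ be its smallest label probability. Lemma~\ref{lem:affine} gives
\[
 \kappa(T)\ge m\,\big(I-\Delta(T)-\varepsilon\big).
\]
For any $\eta>0$, Lemma~\ref{lem:noise} gives a single $\tau>0$ such that noise lowers the rate of every $T$ by at least $\tau\kappa(T)$ and raises its distortion by at most $\tau\eta$. We may assume $D^\star(R)>0$, and then $D^\star$ has a supporting line of slope $-\lambda<0$ at $R$. The noisy quantizer cannot lie below this line, so every $(r,d)\in\Adet$ satisfies
\[
 D^\star(R)+\lambda R\ \le\ d+\lambda r+\tau\big[\eta-\lambda m(I-d-\varepsilon)\big].
\]
This inequality is affine in $(r,d)$ and therefore holds on $\conv(\Adet)$. At $d=\Dts(R)<I$, the bracket is negative once $\varepsilon$ and then $\eta$ are small, which gives the strict gap. Appendix~\ref{app:proof} proves both lemmas and supplies the details.
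\end{proof}

\subsection{Remarks about the proof}

\paragraph{What has been removed.}
The table compares the two arguments. Numbers in the middle column refer to \citet{bansal2026}.

\begin{center}
\small
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.28\linewidth}@{}}
\toprule
Task & Original proof & This proof\\
\midrule
Cost of the noise & A compensation identity, Jensen--Shannon asymptotics through the Lebesgue decomposition, and an exact cost formula (Lemmas~A.6, A.7, B.5) & One pointwise inequality and one rare event\\
\addlinespace
Size of $\kappa$ & A modulus of uniform integrability (Lemma~B.2), then selection of the informative components of a mixture & One affine inequality\\
\addlinespace
Strict gap & Perturb a nearly optimal mixture and spend the saved rate, tracking its optimality error & A supporting line\\
\addlinespace
Finite alphabet & Truncation of every component (Lemma~A.4) & (F1), applied at the end\\
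\bottomrule
\end{tabularx}
\end{center}

The removed work has not been moved into citations. Facts (F1)--(F3) say nothing about randomized encoders, and the original also takes (F1) as known, in the proof of its Lemma~A.1.

\paragraph{Where the hypotheses enter.}
Common support is used once, to show that the product of the marginals of $(\theta,Y)$ is absolutely continuous with respect to their joint law. Finiteness of $I$ supplies the quantizer $U$ and bounds one term in the cost of the noise. Positivity of $I$ gives $R_0>0$ and $\Dts(R)<I$ for $R>0$.

\section{Limitations and Conclusion}

\paragraph{Limitations.}
The theorem and the noise channel are due to \citet{bansal2026}, and our contribution is the shorter analysis. As in their proof, the gap obtained depends on the experiment and on $R$. We do not characterize the experiments without common support for which separation holds.

\paragraph{Conclusion.}
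The strict advantage of stochastic summaries follows from two estimates for a single quantizer. Together they give an inequality that is affine in rate and distortion, and convexity then accounts for time-sharing and for unattained infima.

\appendix

\section{Basic properties of the frontiers}
\label{app:foundations}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For (i), the Markov property gives $P_{\theta\mid Y,S}=P_{\theta\mid Y}$. Hence
\[
 \Delta(S)=I(\theta;Y\mid S)=I(\theta;Y,S)-I(\theta;S)=I-I(\theta;S).
\]
The claim about finite quantizers is now (F1) for the pair $(\theta,Y)$.

For (ii), let $X$ be $Y$ or $\theta$. Independence of $J$ gives $I(X;J,S_J)=I(X;S_J\mid J)=\sum_jw_jI(X;S_j)$, and (i) turns the case $X=\theta$ into the formula for distortion.

For (iii), part (ii) shows that the rate--distortion pairs of finite-rate summaries form a convex set. This set contains $\conv(\Adet)$, which contains the pair $(0,I)$ of a constant quantizer. Thus both frontiers are convex and $D^\star\le\Dts\le I$. They are nonincreasing by definition and tend to $0$ by (i). The lower bound follows from $\Delta(S)\ge0$ and $I(\theta;S)\le I(Y;S)$.
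\end{proof}

\section{Strict separation from one supporting line}
\label{app:proof}

\subsection{Two lemmas for Theorem~\ref{thm:main}}
For a quantizer $T$, write $p_c:=\PP(T=c)$ and $\kappa(T):=\sum_cp_c(1-p_c)$.

\begin{lemma}[An affine lower bound on $\kappa$]
\label{lem:affine}
Let $U$ be a finite quantizer whose labels all have probability at least $m>0$. Then every quantizer $T$ satisfies
\[
 \kappa(T)\ \ge\ m\,\big(I-\Delta(T)-\Delta(U)\big).
\]
\end{lemma}

\begin{proof}
Since $\PP(U=u)\ge p_c\,\PP(U=u\mid T=c)$, we have $\PP(U=u\mid T=c)-\PP(U=u)\le1-p_c$. With $\log z\le z-1$, this gives
\[
 \log\frac{\PP(U=u\mid T=c)}{\PP(U=u)}\le\frac{1-p_c}{m}.
\]
Averaging over the joint law of $(U,T)$ yields $I(U;T)\le\kappa(T)/m$. Also $I(\theta;T\mid U)\le I(\theta;Y\mid U)=\Delta(U)$, because $T$ is a function of $Y$. Therefore
\[
 I-\Delta(T)=I(\theta;T)\le I(\theta,U;T)=I(U;T)+I(\theta;T\mid U)\le\frac{\kappa(T)}m+\Delta(U).\qedhere
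\]
\end{proof}

\begin{lemma}[Noise saves rate cheaply]
\label{lem:noise}
Under Assumption~\ref{ass:support}, for every $\eta>0$ there is $\tau>0$ such that every quantizer $T$ admits a summary $V$ with
\[
 I(Y;V)\le H(T)-\tau\kappa(T),\qquad \Delta(V)\le\Delta(T)+\tau\eta .
\]
\end{lemma}

\begin{proof}
We first choose $\tau$. Let $P$ be the law of $(\theta,Y)$ and let $Q:=\pi\otimes P_Y$. If $P(N)=0$, then for $\pi$-almost every $\vartheta\in\Theta_0$ the section $\{y:(\vartheta,y)\in N\}$ is null under $P_{Y\mid\theta=\vartheta}$. It is then null under every sampling law indexed by $\Theta_0$, hence under their mixture $P_Y$, and so $Q(N)=0$. Thus $Q\ll P$. Choose $\delta\in(0,1)$ by (F2), and then a small $t\in(0,1)$, so that
\begin{equation}
\label{eq:constants}
 P(B)\le\delta\ \Longrightarrow\ Q(B)\le\frac\eta2,
 \qquad\qquad
 I+1+\log\frac1\delta\le\frac\eta2\log\frac1t .
\end{equation}
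Set $\tau:=t\log(1/t)$. Given a quantizer $T=g(Y)$, draw $V$ from the kernel
\[
 q(c\mid y):=(1-t)\mathbf 1\{g(y)=c\}+tp_c .
\]

\emph{Rate.} The summary $V$ has the same law as $T$. The event $\{V\ne T\}$ has probability $t\kappa(T)$, and on it $q(V\mid Y)\le t$. Hence
\[
 I(Y;V)=H(V)-\E\log\frac1{q(V\mid Y)}\le H(T)-\tau\kappa(T).
\]

\emph{Distortion.} The law of $(\theta,T)$ has density $\rho(\vartheta,c):=\PP(T=c\mid\theta=\vartheta)/p_c$ with respect to the product of its marginals. The corresponding density for $(\theta,V)$ is $\rho_t:=(1-t)\rho+t$. Regard both as functions of $(\vartheta,y)$ by putting $c=g(y)$. Then
\[
 \E_Q\,\rho=1,\qquad I(\theta;T)=\E_Q[\rho\log\rho],\qquad I(\theta;V)=\E_Q[\rho_t\log\rho_t].
\]
The event $B:=\{\rho\le\delta\}$ is determined by $(\theta,T)$, so $P(B)=\E_Q[\rho\mathbf 1_B]\le\delta$, and \eqref{eq:constants} gives $Q(B)\le\eta/2$. We have $\rho_t\ge(1-t)\rho$ and $\rho_t\ge t$ everywhere, and $\rho_t\ge\delta$ outside $B$. Thus, pointwise and with $0\log0=0$,
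\[
 \rho_t\log\rho_t=(1-t)\rho\log\rho_t+t\log\rho_t
 \ \ge\ (1-t)\rho\log\big((1-t)\rho\big)-t\log\frac1\delta-\tau\mathbf 1_B .
\]
Integrate against $Q$, and use $I(\theta;T)\le I$ and $(1-t)\log(1-t)\ge-t$:
\[
 I(\theta;V)\ \ge\ I(\theta;T)-t\Big(I+1+\log\frac1\delta\Big)-\frac{\tau\eta}2
 \ \ge\ I(\theta;T)-\tau\eta ,
\]
where the last step is \eqref{eq:constants}. By Lemma~\ref{lem:basic}(i), this is the claimed bound on $\Delta(V)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $0<R<R_0$ and put $D:=\Dts(R)$. Then $D>0$ by the definition of $R_0$. Also $D<I$, because $\Dts$ is convex, is at most $I$, and tends to $0$. Choose a finite quantizer $U$ with
\[
 \varepsilon:=\Delta(U)<\min\{D,\,I-D\},
\]
and let $m>0$ be its smallest label probability.

\emph{The strict inequality.} If $D^\star(R)=0$, then $D^\star(R)<D$ already. Otherwise take a supporting line of $D^\star$ at $R$, with slope $-\lambda$. Since $D^\star(R)>0$ and $D^\star$ tends to $0$, we have $\lambda>0$. Every finite-rate summary $S$ satisfies
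\begin{equation}
\label{eq:line}
 \Delta(S)\ \ge\ D^\star\big(I(Y;S)\big)\ \ge\ D^\star(R)-\lambda\big(I(Y;S)-R\big).
\end{equation}
Let $\eta:=\tfrac12\lambda m(I-D-\varepsilon)>0$, and take $\tau$ from Lemma~\ref{lem:noise}. For a quantizer $T$ with $(r,d)=(H(T),\Delta(T))$, apply \eqref{eq:line} to the summary $V$ of Lemma~\ref{lem:noise}, and bound $\kappa(T)$ by Lemma~\ref{lem:affine}:
\[
 D^\star(R)+\lambda R\ \le\ \Delta(V)+\lambda I(Y;V)\ \le\ d+\lambda r+\tau\big[\eta-\lambda m(I-d-\varepsilon)\big].
\]
The right side is affine in $(r,d)$, with coefficients that do not depend on $T$. The inequality between the outer terms therefore holds on all of $\conv(\Adet)$. Taking points of this set with $r\le R$ and $d\to D$ gives
\[
 D^\star(R)\le D-\tau\eta<D .
\]

\emph{Finite alphabet and exact rate.} We now have a summary with rate at most $R$ and distortion below $D$. By (F1), Lemma~\ref{lem:basic}(i) and data processing, some finite-valued function $S'$ of it has the same two properties. The quantizer $U$ also has distortion below $D=\Dts(R)$, which forces $H(U)>R$. By Lemma~\ref{lem:basic}(ii), time-sharing between $S'$ and $U$ with a suitable weight gives a finite-valued summary with rate exactly $R$ and distortion below $D$. By the definition of $\Dts$, it is neither a quantizer nor a time-sharing mixture of quantizers.

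\emph{Endpoints.} Lemma~\ref{lem:basic}(iii) gives $D^\star(0)=\Dts(0)=I$ and $R_0\ge I>0$. If $R_0<\infty$, then $\Dts$ vanishes on $(R_0,\infty)$ by monotonicity and at $R_0$ by (F3). So does $D^\star$, since $0\le D^\star\le\Dts$.
\end{proof}

\section{Related work and attribution}
\label{app:related}

\paragraph{The original proof.}
The proof of \citet{bansal2026} is the only earlier proof of Theorem~\ref{thm:main} that we know. From it we take the kernel $q$, the quantity $\kappa$, the rate bound in Lemma~\ref{lem:noise} (their Lemma~B.4), and the idea of comparing saving and cost on the scale $t\log(1/t)$. Time-sharing with an accurate finite quantizer to meet the budget exactly is also their device. The distortion bound in Lemma~\ref{lem:noise} is a form of their Lemma~B.5, for which we give a direct proof. Lemma~\ref{lem:affine} is an affine replacement for their Lemma~B.2.

\paragraph{Supporting lines and reverse Pinsker bounds.}
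Describing a tradeoff curve by its supporting lines is classical, both for the information bottleneck \citep{witsenhausen1975,tishby2000} and for entropy-constrained quantization \citep{chou1989}. Inequality~\eqref{eq:line} is the usual bottleneck Lagrangian bound. The estimate $I(U;T)\le\kappa(T)/m$ is of reverse Pinsker type, and obtaining such estimates from $\log z\le z-1$ and a smallest atom is standard. See \citet{sason2016} for general inequalities of this kind.

\paragraph{Stochastic and deterministic encoders.}
The self-consistent equations of \citet{tishby2000} give optimal encoders on finite alphabets an exponential form, which already points to randomization. For linear objectives under an information constraint, \citet{belavkin2013} derives strict suboptimality of deterministic kernels from mutual absolute continuity of the optimal measures. The present argument does not use the existence or the form of an optimizer. Deterministic encoders are optimal on finite alphabets when the rate constraint is replaced by a bound on the number of labels or by an entropy penalty \citep{geiger2016,strouse2017}. When $\theta$ is a discrete function of $Y$, time-sharing already attains $D^\star$ \citep{kolchinsky2019}, so Assumption~\ref{ass:support} cannot simply be dropped.

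\end{document}
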